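# Iterative methods of almost linear cost for monotone elliptic systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider nonlinear elliptic systems discretized on a uniform grid with $N$ nodes and $k$ unknowns per node. The differential part is strongly monotone and Lipschitz continuous in the discrete $H^1$ norm, with constants $m$ and $M$. At each node the unknowns are coupled by an arbitrary maximal monotone operator. No symmetry, smoothness or maximum principle is assumed. We derive a deterministic multilevel iteration which, for fixed space dimension, $k$ and $M/m$, reduces a given error bound by the factor $\epsilon$ in $N(\log N)^{O(\log\log N)}\log(1/\epsilon)$ operations and $O(\log(1/\epsilon))$ evaluations of the differential part. Arithmetic is exact and a nodal resolvent counts as one operation. The bound does not depend on the nodal nonlinearities.

The coarse grid solver applies more widely. It solves any system assembled from a definite matrix and monotone Lipschitz elements of total dimension $K$ with $O(K\log(K\kappa/\epsilon))$ evaluations of single elements and polynomial additional work, where $\kappa$ is a condition number. The constants are large, and the results are to be read as complexity bounds.

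*Keywords:* Nonlinear algebraic systems, nonsymmetric Jacobians, monotone operators, multilevel methods, cutting planes.

## 1. Introduction

The discretization of an elliptic boundary value problem leads to a large system

$$F(x)=0, \tag{1.1}$$

whose Jacobian is often definite but not symmetric. For such systems Chronopoulos [4] introduced Nonlinear Orthomin(1). His convergence estimates involve the condition number of the Jacobian and a bound on the Hessian. His test problems consist of a convection–diffusion operator and a pointwise nonlinear term. Even with preconditioning, the reported iteration counts grow roughly like the number of grid points in one direction, or faster.

Linear problems of this kind can be solved by multigrid with work proportional to the number of unknowns. We ask whether nearly the same is possible for the nonlinear problem, assuming nothing about the pointwise term except definiteness.

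Let $n=2^\nu\ge4$, $\Lambda_n=\{0,\dots,n\}^d$ and $N=(n+1)^d$. A grid function $u$ has a value $u_a\in\mathbb R^k$ at each node $a$. We write $(\cdot,\cdot)$ and $|\cdot|$ for Euclidean inner products and norms, and we set

$$\|u\|_n^2=(S_nu,u)=\sum_{a\sim a'}|u_a-u_{a'}|^2+n^{-2}\sum_a|u_a|^2. \tag{1.2}$$

The first sum runs over the edges of the grid, and $S_n$ is symmetric. Let $\Omega$ be any subset of $\Lambda_n$, and let $V$ be the space of grid functions vanishing outside $\Omega$. We seek $u\in V$ with

$$0\in G(u)_a+\varphi_a(u_a),\qquad a\in\Omega. \tag{1.3}$$

Each $\varphi_a$ is a maximal monotone operator on $\mathbb R^k$, possibly multivalued. The map $G:V\to V$ satisfies, for all $u,v,w\in V$,

$$(G(u)-G(v),u-v)\ge m\|u-v\|_n^2,\qquad (G(u)-G(v),w)\le M\|u-v\|_n\|w\|_n, \tag{1.4}$$

where $0<m\le M$. These are the definiteness and boundedness conditions of [4], imposed on the differential part only and in the energy norm. For uniformly elliptic problems $M/m$ does not depend on $n$.

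Much is known when $k=1$ and there is an energy to minimize. Tai [17], Badea [1] and Park [16] proved convergence rates for two-level and multilevel methods, using coarse interpolants adapted to the order of the real line. Chen, Peng and Wang [3] solved the scalar obstacle problem for any graph Laplacian in nearly linear time. For vector unknowns with a convex energy there are globally convergent multigrid methods which are fast in experiments [9,11], but we know of no rate for them that holds for all nonlinearities. A basic difficulty is that constraints with different orientations at neighbouring nodes may forbid every correction from a fixed coarse space.

For general monotone $\varphi_a$, the best bounds known to us come from operator splitting [12]. Already for $G=S_n$ they give order $n$ iterations per digit, and hence work of order at least $N^{1+1/d}$.

In this article we lower the exponent to $1+o(1)$. We show that, for fixed $d$, a given bound on the error in (1.3) can be reduced by the factor $\epsilon$ with $O((M/m)^2\log(1/\epsilon))$ evaluations of $G$ and

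$$N\,(k\log N)^{O(\log\log N)}\,(M/m)^2\log(2M/m)\log(1/\epsilon) \tag{1.5}$$

arithmetic operations and nodal resolvents (Theorem 5.2). The proof has two parts.

The first part concerns systems assembled from monotone elements. After one scalar unknown is added per element, the evaluation of a *single* element yields a cutting plane for the whole system. A definite system with Lipschitz elements of bounded size can therefore be solved with logarithmically many evaluations per element, on average (Theorem 3.3). For convex minimization, a bound of this type was proved by Dong, Jiang, Lee, Padmanabhan and Ye [5], who combined cutting planes with an interior point method. For monotone equations, the usual cutting plane methods [14] evaluate all of $F$ at every step. Our cuts are the affine functions that define Fitzpatrick's function [8].

The second part is a two-level iteration whose rate does not depend on the $\varphi_a$ (Proposition 4.4). Each subdomain has its own copy of the unknowns, and the copies communicate only through $k$ coarse unknowns per subdomain. The subdomains thus become the elements of the first part. Nonlinear elimination of subdomains is familiar from [2,10]. Our estimate is a nonlinear counterpart of the fictitious space lemma [15], and the update follows the idea of projective splitting [6].

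In Section 2, we recall the facts that we use. In Section 3, we derive the element cutting plane method. In Section 4, we analyze the two-level iteration. In Section 5, we apply it recursively and prove (1.5). In Section 6, we describe model problems. In Section 7, we state conclusions and open questions.

## 2. The splitting iteration and the cutting plane method

An operator $\varphi$ is monotone if $(t-t',v-v')\ge0$ whenever $t\in\varphi(v)$ and $t'\in\varphi(v')$. It is maximal if it has no proper monotone extension. By Minty's theorem [13], the resolvent $(I+\lambda\varphi)^{-1}$ of a maximal monotone operator is single-valued and defined everywhere, for every $\lambda>0$.

We work in exact real arithmetic. One resolvent of one $\varphi_a$, for any $\lambda$, counts as one operation. The symbol $\log$ denotes the logarithm to base 2.

The following lemma is classical; the argument goes back to Zarantonello [20].

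**Lemma 2.1.** *Let $\langle\cdot,\cdot\rangle$ be any inner product on a Euclidean space $V$. Let $G$ satisfy (1.4) in the corresponding norm, and let $\varphi$ be maximal monotone on $V$. Put $\lambda=m/M^2$. For $u\in V$ define $v\in V$ by*

$$\langle v-u,w\rangle+\lambda(G(u)+t,w)=0\quad\text{for all }w\in V,\qquad t\in\varphi(v). \tag{2.1}$$

*Then $u\mapsto v$ is a contraction with factor $(1-m^2/M^2)^{1/2}$. Its fixed point is the unique solution of $0\in G(u)+\varphi(u)$.*

**Proof.** Minty's theorem, applied in the inner product $\langle\cdot,\cdot\rangle$, shows that $v$ is well defined. Take two points $u,u'$ with images $v,v'$. Define $g\in V$ by $\langle g,w\rangle=(G(u)-G(u'),w)$. Subtracting the two equations and taking $w=v-v'$ gives $\|v-v'\|\le\|u-u'-\lambda g\|$. By (1.4), the square of the right-hand side is at most $(1-2\lambda m+\lambda^2M^2)\|u-u'\|^2$. The fixed points are exactly the solutions. □

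Let $Y$ be a convex subset of $\mathbb R^D$. A *separation oracle* for $Y$ receives a trial point $\xi$. It either reports that $\xi\in Y$ or returns a vector $v\ne0$ such that $(v,\xi'-\xi)\ge0$ for all $\xi'\in Y$.

**Theorem 2.2** (Vaidya [19]). *Given $D$ and $0<r\le\frac12$, there is a deterministic algorithm with the following property. If $Y$ lies in the ball $|\xi|\le2$ and contains a ball of radius $r$, the algorithm finds a point of $Y$ within $T=O(D\log(D/r))$ calls of a separation oracle for $Y$. It uses $O(D^3T)$ further operations.*

## 3. The element cutting plane method

In this section, (1.1) has the assembled form

$$F(x)=Ax-b+\sum_{j=1}^EB_j^{\mathrm T}\psi_j(B_jx)=0. \tag{3.1}$$

The matrices $A$ and $B_j$ are known. The elements $\psi_j:\mathbb R^{k_j}\to\mathbb R^{k_j}$ are available only through their values. Let $K=\sum_jk_j$, and let $B$ be the matrix obtained by stacking the $B_j$, scaled so that $\|B\|\le1$. We assume that, for some $0<m\le M$,

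$$(Ax,x)\ge m|x|^2,\qquad \psi_j\text{ is monotone with Lipschitz constant }M. \tag{3.2}$$

Neither $A$ nor the Jacobians of the $\psi_j$ need be symmetric. We put $\kappa=M/m$. By Lemma 2.1 there is a unique solution $x^*$. Let $c^*=Bx^*$ and $t_j^*=\psi_j(c_j^*)$. We suppose that a number $\rho>0$ is known with

$$|x^*|\le\rho,\qquad |t^*|\le M\rho. \tag{3.3}$$

If $x_0$ is any point with $|x_0-x^*|\le\rho$, we obtain (3.3) by moving the origin to $x_0$ and absorbing the values $\psi_j(B_jx_0)$ into $b$. After scaling we may assume that $M=\rho=1$.

We take the element values $t\in\mathbb R^K$ as unknowns and set

$$x(t)=A^{-1}(b-B^{\mathrm T}t),\qquad c(t)=Bx(t).$$

Then $x(t^*)=x^*$. We add one unknown $q_j$ per element, which stands for $(c_j,t_j)$. For $\xi=(t,q)\in\mathbb R^{K+E}$ define

$$g(\xi)=\sum_j\big[(c_j(t),t_j)-q_j\big]=\big(x(t),\,b-Ax(t)\big)-\sum_jq_j. \tag{3.4}$$

The second expression shows that $g$ is concave. Let $q_j^*=(c_j^*,t_j^*)$ and $\xi^*=(t^*,q^*)$. Then $g(\xi^*)=0$. Also $|q^*|\le|c^*||t^*|\le1$, so $|\xi^*|\le\sqrt2$.

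For $0<\epsilon\le\frac12$ we use the parameters

$$\sigma=\frac{\epsilon^2}{16\kappa E},\qquad\delta=\frac{\sigma}{6\kappa},\qquad L=10\kappa^2+\sqrt E,\qquad r=\frac{\sigma}{2L}.$$

**Algorithm 3.1.** Element cutting plane method.

(1) Run the algorithm of Theorem 2.2, with $D=K+E$, for at most $T$ calls. Accept no trial point. Answer the trial point $\xi=(t,q)$ as follows.

- (a) If $|\xi|>2$, return $-\xi$.
- (b) Otherwise, if $g(\xi)<0$, return $\nabla g(\xi)$.
- (c) Otherwise, choose $j$ with $q_j\le(c_j(t),t_j)$. Put $\gamma=c_j(t)$ and compute $\tau$ with $|\tau-\psi_j(\gamma)|\le\delta$. Store the following affine function and return its gradient:

$$\ell(t',q')=q_j'-(c_j(t'),\tau)-(\gamma,t_j')+(\gamma,\tau).$$

(2) Run the algorithm of Theorem 2.2 again, to find a point $(t,q)$ of

$$Y=\{\xi:\ |\xi|\le2,\ \ g(\xi)\ge-\sigma,\ \ \ell(\xi)\ge-\sigma\text{ for all stored }\ell\}.$$

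(3) Return $x(t)$.

The index in (c) exists because the sum (3.4) is nonnegative there. All returned vectors are nonzero; in (b) and (c) this is seen from their $q$-components. Step (2) evaluates no elements.

**Lemma 3.2.** *The following hold.*

(i) *If $|\xi|\le2$, then $|c(t)-c^*|\le3\kappa$.*

(ii) *Each stored $\ell$ is nonpositive at the trial point that produced it, and $\ell(\xi^*)\ge-\sigma/2$.*

(iii) *On the ball $|\xi|\le2$, the function $g$ and each stored $\ell$ have Lipschitz constant $L$.*

(iv) $g\big(\tfrac12(\xi+\xi^*)\big)\ge\tfrac12g(\xi)+|x(t)-x^*|^2/(4\kappa)$.

**Proof.** By (3.2), $\|A^{-1}\|\le\kappa$, so the linear part of $c(t)$ has norm at most $\kappa$. Since $|t-t^*|\le3$, we obtain (i).

At its trial point, $\ell$ equals $q_j-(\gamma,t_j)\le0$. By monotonicity and (i),

$$\ell(\xi^*)=(c_j^*-\gamma,\ t_j^*-\tau)\ge-3\kappa\delta=-\sigma/2.$$

This proves (ii).

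From (i) we have $|c(t)|\le4\kappa$ and $|\tau|\le1+3\kappa+\delta\le5\kappa$. Hence

$$|\nabla\ell|\le1+5\kappa^2+4\kappa\le L,\qquad|\nabla g|\le4\kappa+2\kappa+\sqrt E\le L,$$

which gives (iii).

Finally, by the second expression in (3.4), the value of $g$ at the midpoint exceeds the mean of its values at $\xi$ and $\xi^*$ by $\frac14(A(x(t)-x^*),x(t)-x^*)$. This gives (iv). □

We state the result without the scaling $M=\rho=1$.

**Theorem 3.3.** *Assume (3.2) and (3.3), and let $0<\epsilon\le\frac12$. Algorithm 3.1 returns $x$ with $|x-x^*|\le\epsilon\rho$. It uses*

$$O\big(K\log(K\kappa/\epsilon)\big)$$

*evaluations of single elements. Each evaluation is at a point $\gamma$ with $|\gamma-c_j^*|\le3\kappa\rho$, and may have an error of size $\epsilon^2M\rho/(96\kappa^2E)$. Apart from forming the affine maps $x(t)$ and $c(t)$ and computing the output, the algorithm uses $O(K^4\log^2(K\kappa/\epsilon))$ operations.*

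**Proof.** We scale so that $M=\rho=1$ and proceed in three steps.

Firstly, step (2) succeeds. By Lemma 3.2(ii) and (iii), the convex set $Y$ contains the ball of radius $r$ about $\xi^*$. A violated constraint supplies a separating vector.

Secondly, we bound the error. Let $\xi=(t,q)\in Y$ and suppose that $|x(t)-x^*|>\epsilon$. At the midpoint of $\xi$ and $\xi^*$, every stored $\ell$ is at least $-\sigma$. By Lemma 3.2(iv), the value of $g$ there is at least $-\sigma/2+4E\sigma$. Add $2\sigma$ to each $q$-component of the midpoint, and call the result $\bar\xi$. Then

$$g(\bar\xi)\ge\sigma,\qquad\ell(\bar\xi)\ge\sigma\ \text{ for all stored }\ell,\qquad|\bar\xi|\le\tfrac12(2+\sqrt2)+\tfrac18.$$

Let $Y'$ be the closed ball of radius $r$ about $\bar\xi$. By Lemma 3.2(iii), on $Y'$ we have $|\xi'|<2$, $g>0$ and $\ell>0$ for all stored $\ell$.

It follows that no trial point of step (1) lies in $Y'$, and that every answer in step (1) is a valid answer of a separation oracle for $Y'$. In case (b) this uses the concavity of $g$, and in case (c) it uses Lemma 3.2(ii). Step (1) is therefore a run of Vaidya's algorithm for $Y'$ which fails to find a point of $Y'$. This contradicts Theorem 2.2.

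Finally, we count the work. Since $E\le K$, we have $T=O(K\log(K\kappa/\epsilon))$. Each call in step (1) evaluates at most one element and costs $O(K^2)$ operations. Each call in step (2) costs $O(K^2+KT)$ operations. The statements on $\gamma$ and on the admissible error follow from Lemma 3.2(i) and the value of $\delta$. □

One evaluation of $F$ costs $E$ element evaluations. If all $k_j\le k$, the whole solution thus costs as many element evaluations as $O(k\log(K\kappa/\epsilon))$ evaluations of $F$. The arithmetic is too expensive for the fine grid, so we shall use the method only on a coarse one.

## 4. The two-level iteration

We now consider the *model problem*

$$0\in S_nu+\varphi(u)\quad\text{on }\Lambda_n, \tag{4.1}$$

where $\varphi(u)_a=\varphi_a(u_a)$ and each $\varphi_a$ is maximal monotone. By Lemma 2.1 it has a unique solution $u^*$. We write $\langle\cdot,\cdot\rangle_n$ for the inner product of (1.2). From here on, $C$ and the constants in $O(\cdot)$ depend only on $d$.

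Let $n=pH$, where $p\ge4$ and $H$ are powers of two. For $1\le i\le p-1$ define a continuous function $\chi_i$ on $[0,n]$ as follows. It is linear between consecutive multiples of $H$, it is constant on $[0,H]$ and on $[n-H,n]$, and $\chi_i(i'H)=\delta_{ii'}$ for $1\le i'\le p-1$. For $j\in\{1,\dots,p-1\}^d$ put

$$\theta_j(a)=\prod_{i=1}^d\chi_{j_i}(a_i),\qquad Q_j=\{a\in\Lambda_n:\ |a_i-j_iH|\le H\text{ for all }i\}.$$

There are $E=(p-1)^d$ cubes $Q_j$, each a translate of $\Lambda_{2H}$. A node lies in at most $3^d$ of them. The $\theta_j$ are nonnegative, sum to one, and change by at most $1/H$ along an edge. If $\theta_j$ is nonzero at an end of an edge, then both ends lie in $Q_j$.

We identify $\gamma\in\mathbb R^k$ with the constant function on a cube. Then

$$\|\gamma\|_{2H}=\omega|\gamma|,\qquad\omega^2=\frac{(2H+1)^d}{4H^2},\qquad C^{-1}H^{d-2}\le\omega^2\le CH^{d-2}.$$

Let $Z$ be the space of all $z=(y,c)$, where $y_j$ is a grid function on $Q_j$ and $c_j\in\mathbb R^k$. Define a symmetric matrix $A_0$ and a norm on $Z$ by

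$$(A_0c,c)=\sum_{j\sim j'}|c_j-c_{j'}|^2+p^{-2}|c|^2,\qquad\|z\|_*^2=\sum_j\|y_j\|_{2H}^2+\omega^2(A_0c,c).$$

Let $\bar v_j$ denote the mean of $v$ over $Q_j$. We glue and restrict by the maps

$$\Theta z=\sum_j\theta_j\,(y_j+c_j),\qquad Rv=\big((v|_{Q_j}-\bar v_j)_j,\ (\bar v_j)_j\big).$$

Clearly $\Theta Rv=v$.

**Lemma 4.1.** *There is a constant $C_0\ge2$, depending only on $d$, such that $\|\Theta\|+\|R\|\le C_0$, where the operator norms are induced by $\|\cdot\|_n$ and $\|\cdot\|_*$.*

**Proof.** On an edge $a\sim a'$ of $Q_j$ we have

$$|\theta_j(a)y_j(a)-\theta_j(a')y_j(a')|\le|y_j(a)-y_j(a')|+H^{-1}|y_j(a')|.$$

On all other edges $\theta_jy_j$ vanishes at both ends. Since $n\ge2H$ and the overlap is bounded, $\|\sum_j\theta_jy_j\|_n^2\le C\sum_j\|y_j\|_{2H}^2$.

Along an edge, the difference of $\sum_j\theta_jc_j$ is either zero or $H^{-1}$ times a convex combination of differences $c_j-c_{j'}$ with $j\sim j'$. Each such pair occurs for at most $CH^d$ edges. Moreover $|\sum_j\theta_jc_j|^2\le\sum_j\theta_j|c_j|^2$. Hence

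$$\Big\|\sum_j\theta_jc_j\Big\|_n^2\le CH^{d-2}\sum_{j\sim j'}|c_j-c_{j'}|^2+Cn^{-2}H^d|c|^2\le C\omega^2(A_0c,c).$$

This bounds $\Theta$.

The smallest nonzero eigenvalue of the graph Laplacian of $Q_j$ is $4\sin^2(\pi/(4H+2))\ge4/(9H^2)$. Therefore

$$\sum_{a\in Q_j}|v_a-\bar v_j|^2\le\tfrac94H^2\sum_{a\sim a'\text{ in }Q_j}|v_a-v_{a'}|^2. \tag{4.2}$$

It follows that $\sum_j\|v-\bar v_j\|_{2H}^2\le C\|v\|_n^2$. Adjacent cubes share at least $H^d$ nodes, so

$$H^d|\bar v_j-\bar v_{j'}|^2\le2\sum_{a\in Q_j}|v_a-\bar v_j|^2+2\sum_{a\in Q_{j'}}|v_a-\bar v_{j'}|^2.$$

Also $H^d|\bar v_j|^2\le\sum_{a\in Q_j}|v_a|^2$. Together with (4.2), these inequalities give $\omega^2(A_0\bar v,\bar v)\le C\|v\|_n^2$. This bounds $R$. □

Let $u$ be the current iterate. For $\gamma\in\mathbb R^k$, let $y=y_j(\gamma)$ solve the *local problem*

$$0\in(S_{2H}y)_a+\theta_j(a)\big[\varphi_a(u_a+\gamma+y_a)+(S_nu)_a\big],\qquad a\in Q_j. \tag{4.3}$$

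The last term is understood to be zero where $\theta_j(a)=0$. This is a model problem on $\Lambda_{2H}$, so it has a unique solution. Put

$$\psi_j(\gamma)=-\frac1{4H^2\omega^2}\sum_{a\in Q_j}y_j(\gamma)_a.$$

Equivalently,

$$\omega^2(\psi_j(\gamma),\gamma')=-\langle y_j(\gamma),\gamma'\rangle_{2H}\quad\text{for all }\gamma'\in\mathbb R^k. \tag{4.4}$$

In particular, $|\psi_j(\gamma)|\le\|y_j(\gamma)\|_{2H}/\omega$.

**Lemma 4.2.** *Each $\psi_j$ is monotone with Lipschitz constant 1, and*

$$\|y_j(\gamma)-y_j(\gamma')\|_{2H}\le\omega|\gamma-\gamma'|.$$

**Proof.** Let $\Delta y$, $\Delta\gamma$ and $\Delta\psi$ denote the differences. Monotonicity of the nodal terms in (4.3) gives $\langle\Delta y,\Delta y+\Delta\gamma\rangle_{2H}\le0$. By (4.4),

$$\|\Delta y\|_{2H}^2\le\omega^2(\Delta\psi,\Delta\gamma)\le\omega\|\Delta y\|_{2H}|\Delta\gamma|.$$

Thus $\psi_j$ is monotone and $\|\Delta y\|_{2H}\le\omega|\Delta\gamma|$. By (4.4) again, $|\Delta\psi|\le\|\Delta y\|_{2H}/\omega\le|\Delta\gamma|$. □

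The *coarse problem* is

$$(A_0c)_j+\psi_j(c_j)=0\quad\text{for all }j. \tag{4.5}$$

It has the form (3.1), with $B=I$, $M=1$ and $\kappa=p^2$. Let $c^*$ be its solution, and put $z(u)=((y_j(c_j^*))_j,c^*)$. Let $R^*$ be the adjoint of $R$ for the inner products $\langle\cdot,\cdot\rangle_n$ and $\langle\cdot,\cdot\rangle_*$, and let $s=C_0^{-2}$.

**Algorithm 4.3.** Two-level step.

(0) Input $u$ and $\rho\ge\|u-u^*\|_n$.

(1) Compute $\tilde z$ with $\|\tilde z-z(u)\|_*\le\rho/(2C_0)$.

(2) Return $u^+=u+s(\Theta+R^*)\tilde z$.

**Proposition 4.4.** *For all maximal monotone $\varphi_a$ and all $p$ and $H$ as above,*

$$\|z(u)\|_*\le C_0\rho,\qquad\|u^+-u^*\|_n\le(1-s/2)\rho.$$

**Proof.** Write $z=z(u)=(y,c^*)$, $e=u-u^*$ and $\tau_j=-S_{2H}y_j$. By (4.4) and (4.5), every $z'=(y',c')\in Z$ satisfies

$$\langle z,z'\rangle_*+\sum_j(\tau_j,\ y_j'+c_j')=0. \tag{4.6}$$

We take $z'=z+Re$. Then $y_j'+c_j'=v_j-u^*$ on $Q_j$, where $v_j=u+y_j+c_j^*$.

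Let $t^*=-S_nu^*\in\varphi(u^*)$. By (4.3),

$$\tau_j=\theta_j\,(t_j-t^*)+\theta_j\,S_ne,$$

where $t_j(a)\in\varphi_a(v_j(a))$ at all nodes with $\theta_j(a)>0$. By monotonicity, the first term has a nonnegative inner product with $v_j-u^*$. The sum in (4.6) is therefore at least

$$(S_ne,\Theta z')=\langle e,\Theta z+e\rangle_n.$$

With $w=(\Theta+R^*)z$, we obtain from (4.6)

$$\langle w,e\rangle_n\le-\|z\|_*^2-\|e\|_n^2. \tag{4.7}$$

By Lemma 4.1, $\|w\|_n\le C_0\|z\|_*$. Hence (4.7) implies $\|z\|_*\le C_0\|e\|_n$, which is the first claim. It also implies

$$\|e+sw\|_n^2\le(1-2s)\|e\|_n^2-(2s-s^2C_0^2)\|z\|_*^2\le(1-s)^2\|e\|_n^2.$$

Replacing $z$ by $\tilde z$ changes $e+sw$ by at most $sC_0\cdot\rho/(2C_0)=s\rho/2$ in norm. This proves the second claim. □

## 5. Implementation and work estimate

By a *reduction step* for (4.1) we mean a procedure which receives $u$ and $\rho\ge\|u-u^*\|_n$ and returns a vector with error at most $(1-s/2)\rho$. We construct reduction steps recursively.

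All nodal operators that arise have the form $v\mapsto\alpha\varphi_a(v+b)+b'$ with $\alpha\ge0$. Given $\alpha$, $b$ and $b'$, a resolvent of such an operator costs at most one resolvent of $\varphi_a$ and $O(k)$ operations.

**Proposition 5.1.** *For $n=2^\nu\ge4$, a reduction step can be carried out with at most $n^d(k\nu)^{C\log\nu}$ operations.*

**Proof.** Let $W_\nu$ be the cost of a reduction step.

Firstly, let $\nu<16$. We apply Lemma 2.1 with the Euclidean inner product and $G=S_n$. Each iteration then takes one resolvent per node. Since $n$ is bounded, the contraction factor and the constants of equivalence between $|\cdot|$ and $\|\cdot\|_n$ are bounded in terms of $d$ alone. A bounded number of iterations gives a reduction step, and $W_\nu\le Ck$.

Secondly, let $\nu\ge16$. We use Algorithm 4.3 with $p=2^{\lfloor\nu/4\rfloor}$. The local grids have $2H=2^{\nu'}$, where

$$\nu'=\nu+1-\lfloor\nu/4\rfloor\le7\nu/8.$$

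We solve (4.5) by Algorithm 3.1. By Proposition 4.4 and (4.4), condition (3.3) holds with

$$\rho_c=C_0p\rho/\omega$$

in place of $\rho$. We request the relative accuracy $\eta/p$, where $\eta=1/(4C_0^2(1+\sqrt{4d+1}))$. The result $\tilde c$ satisfies $\omega|\tilde c-c^*|\le\eta C_0\rho$. By Lemma 4.2 and $\|A_0\|\le4d+1$, the vector $((y_j(\tilde c_j))_j,\tilde c)$ is within $\rho/(4C_0)$ of $z(u)$. To complete step (1) of Algorithm 4.3, it suffices to compute each $y_j(\tilde c_j)$ with error at most $\rho/(4C_0\sqrt E)$.

Thirdly, we estimate the cost of the local problems. By Theorem 3.3, there are $O(kp^d\log(kp))$ of them, including the final $E$. In each of them $|\gamma-c_j^*|\le3p^2\rho_c$. Proposition 4.4 and Lemma 4.2 then give

$$\|y_j(\gamma)\|_{2H}\le C_0\rho+3p^2\omega\rho_c\le4C_0p^3\rho.$$

This bounds the error of the initial guess $y=0$.

Theorem 3.3 permits an error $\eta^2\rho_c/(96p^6E)$ in $\psi_j(\gamma)$. By (4.4), an error $\omega$ times as large is permitted in $y_j(\gamma)$. Thus the accuracy $\rho/(Cp^{d+5})$ suffices in every local problem. The initial bound must be reduced by a factor $Cp^{d+8}$, and this takes $O(\log p)$ reduction steps on $\Lambda_{2H}$.

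Finally, we add up the work. The arithmetic in Algorithm 3.1 is $O(k^4p^{4d}\log^2(kp))$, and $p^{4d}\le n^d$. Applying $\Theta$ costs $O(kn^d)$ operations. Applying $R^*$ costs the same, plus one solution with $S_n$. The discrete cosine transform diagonalizes $S_n$ [18], so this solution costs $O(k\nu n^d)$ operations.

Put $w_\nu=W_\nu/2^{d\nu}$. Since $p^d(2H)^d=2^dn^d$, we obtain

$$w_\nu\le Ck^6\nu^2(1+w_{\nu'}).$$

The recursion has depth $O(\log\nu)$, and the claim follows. □

We can now prove the main result.

**Theorem 5.2.** *Let $n=2^\nu\ge4$ and $\Omega\subset\Lambda_n$. Let $G$ satisfy (1.4), and let each $\varphi_a$ be maximal monotone on $\mathbb R^k$. Then (1.3) has a unique solution $u^*\in V$.*

*Given $m$, $M$, a vector $u_0\in V$, a bound $\rho\ge\|u_0-u^*\|_n$ and $0<\epsilon\le\frac12$, a deterministic algorithm finds $u\in V$ with $\|u-u^*\|_n\le\epsilon\rho$. It uses $\lceil4(M/m)^2\ln(1/\epsilon)\rceil$ evaluations of $G$ and at most*

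$$N\,(k\log N)^{C\log\log N}\,(M/m)^2\log(2M/m)\log(1/\epsilon)$$

*arithmetic operations and nodal resolvents. The constant $C$ depends only on $d$.*

**Proof.** We use Lemma 2.1 on $V$ with the inner product $\langle\cdot,\cdot\rangle_n$. It gives existence and uniqueness.

Let $u\in V$ have error at most $\rho'$, and let $v$ be defined by (2.1). Then

$$\|v-u^*\|_n\le\Big(1-\frac{m^2}{2M^2}\Big)\rho',\qquad\|v-u\|_n\le2\rho'.$$

The vector $v$ solves a model problem (4.1). For $a\in\Omega$ its nodal operator is

$$w\mapsto\lambda\varphi_a(w)+\lambda G(u)_a-(S_nu)_a.$$

For $a\notin\Omega$ it is the maximal monotone operator with graph $\{0\}\times\mathbb R^k$, whose resolvent is zero.

Starting from $u$, we perform $O(\log(nM/m))$ reduction steps to obtain $\tilde v$ with

$$\|\tilde v-v\|_n\le\frac{m^2\rho'}{4M^2\,n\sqrt{4d+1}}.$$

We then set $\tilde v$ to zero outside $\Omega$. Since $|w|/n\le\|w\|_n\le\sqrt{4d+1}\,|w|$ for all $w$, the resulting vector in $V$ is within $m^2\rho'/(4M^2)$ of $v$. Its error is therefore at most $(1-m^2/(4M^2))\rho'$.

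We repeat this $\lceil4(M/m)^2\ln(1/\epsilon)\rceil$ times. Each repetition evaluates $G$ once. Proposition 5.1 gives the operation count, the additional factor $\log n$ being absorbed by increasing $C$. □

**Remark 5.3.** A bound $\rho$ is easy to obtain. If $u_0,t_0\in V$ and $(t_0)_a\in\varphi_a((u_0)_a)$ for all $a\in\Omega$, then monotonicity and (1.4) give $\|u_0-u^*\|_n\le n|G(u_0)+t_0|/m$.

## 6. Model problems

In this section, we give three classes of problems to which the theorems apply. We report no computations.

**Problem 6.1.** Consider on the unit square the system

$$-\Delta u+\beta u_x+f(x,y,u)=0,\qquad u(x,y)\in\mathbb R^k,\quad\beta\ge0,$$

with Dirichlet conditions. Let $f(x,y,\cdot)$ be continuous and monotone. We use the five-point formula and upwind differences with mesh size $h$, and multiply the equations by $h^2$. Any such grid can be embedded in $\Lambda_n$ with $n<2/h$.

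Let $G$ be the linear part, including the boundary data. The upwind term has a positive semidefinite symmetric part. The discrete Poincaré inequality then gives (1.4) with $M/m\le C(1+\beta)$. For fixed $k$ and $\beta$, Theorem 5.2 yields $N^{1+o(1)}$ operations per digit, uniformly in $f$.

This covers both test problems of [4], with nonlinear terms $\gamma u^3$ and $\gamma e^u$ for $\gamma\ge0$. It also covers the Ginzburg–Landau term $\gamma(1+i\alpha)|u|^2u$ on $\mathbb C=\mathbb R^2$, with $\gamma>0$. In coordinates aligned with $u$, its Jacobian is

$$\gamma|u|^2\begin{pmatrix}3&-\alpha\\3\alpha&1\end{pmatrix}.$$

The symmetric part is positive semidefinite when $\alpha^2\le3$. For $\alpha\ne0$ the term is not a gradient, and the system is not cooperative.

**Problem 6.2.** Consider a linearly elastic cube, clamped on one face and discretized by trilinear elements on a uniform grid with $n=2^\nu$. Here $k=d=3$. After scaling, Korn's inequality gives (1.4) with constants depending only on the material.

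Let $\varphi_a$ be the subdifferential of any closed proper convex function of the displacement at $a$. This includes nodal contact conditions whose normals vary from node to node, and friction with a prescribed bound [7]. The work per digit is again $N^{1+o(1)}$, independently of these data.

**Problem 6.3.** Consider the scalar Dirichlet problem $-\operatorname{div}J(x,\nabla u)=f$, where the flux $J(x,\cdot)$ is uniformly strongly monotone and Lipschitz continuous. We use linear elements on an arbitrary simplicial mesh, with one quadrature point per simplex.

We move a multiple of $\nabla u$ from the flux into the matrix $A$. This gives (3.1) with one element of dimension $d$ per simplex. By Theorem 3.3, the average number of flux evaluations per simplex is logarithmic in the number of simplices, the condition number and $1/\epsilon$. For this problem our bound on the arithmetic is only polynomial.

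## 7. Conclusions and future work

We have shown that, on uniform grids, a uniformly elliptic system with a fixed number of components and an arbitrary pointwise monotone coupling can be solved with $N^{1+o(1)}$ operations and nodal resolvents per digit. Only monotonicity of the coupling is used, so neither an energy nor an order structure is required. We have also shown that a definite system assembled from small monotone Lipschitz elements can be solved with logarithmically many evaluations per element, on average.

The algorithm of Theorem 5.2 is not a practical one. Its constants are large, and it calls Vaidya's method on every level. The two-level estimate of Proposition 4.4, however, holds for any solver of the coarse problem. It would be useful to test the two-level step with a Newton or Orthomin-type coarse solver.

Three questions remain open. The first is whether the factor $(\log N)^{O(\log\log N)}$ can be replaced by a constant. The second is whether Theorem 5.2 extends to arbitrary graph Laplacians, as it does for the scalar obstacle problem [3]. The third is whether the polynomial dependence on $M/m$ can be avoided when it is caused by strong convection.
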